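# Persistent oscillation in accelerated dual decomposition for MAP inference

Claude

*Autonomous unpublished manuscript*

## Abstract

MAP inference in graphical models is commonly approached by minimizing a Lagrangian dual. Jojic, Gould and Koller (2010) smooth this dual and apply Nesterov's method, guaranteeing accuracy $\epsilon$ after $O(1/\epsilon)$ iterations. We ask how far this can be improved when a model with finite potentials is held fixed and $\epsilon\to0$. With a valid Lipschitz constant, the algorithm produces only $O(\epsilon^{-2/3})$ inaccurate iterates on any model. This exponent is optimal: we construct a model on which the first accurate iterate appears only after $\Omega(\epsilon^{-2/3})$ steps. Its multipliers orbit the optimum, and we use KAM theory to show that they cannot escape sooner. We also classify all models. From the slowest starting points, the number of inaccurate iterates has order $\epsilon^{-1/2}$ if the relaxation is strictly tight and $\epsilon^{-2/3}$ otherwise. The lower bounds hold for every bounded proximal term, provided the temperature and step size are proportional to $\epsilon$.

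## 1. Introduction

Finding the most probable assignment of a Markov random field (MRF) is NP-hard, so practical methods usually solve a convex relaxation. In dual decomposition, the model is cut into tractable *slaves*, and a *master* adjusts Lagrange multipliers to make them agree. The master's objective is piecewise linear.

Jojic et al. (2010) replace each slave's maximum by a log partition function at a temperature proportional to $\epsilon$, and minimize the result by an accelerated gradient method. This lowers the iteration bound from $O(1/\epsilon^2)$ to $O(1/\epsilon)$, with constants that depend on the model. Their analysis leaves open whether any model needs that many iterations. They also suggest that other proximal terms might do better.

In this paper, we find the true worst-case exponent for reaching accuracy $\epsilon$ on a fixed model. It is $2/3$. In suitable coordinates, the algorithm simulates a frictionless particle using a time step of order $\epsilon k$ at iteration $k$. Near the optimum, the particle loses energy only through discretization error, and the total loss is at most of order $\epsilon^2k^3$. It can therefore oscillate until $k$ is of order $\epsilon^{-2/3}$.

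We show that such oscillation occurs, from suitable starting points, in every model whose relaxation is not strictly tight. On large grids with Gaussian potentials, it occurs with high probability from the standard starting point.

Oscillation alone does not rule out an early lucky iterate, since the particle may pass through the optimum. This matters because a solver can keep the best bound it has seen. Our main construction launches the particle onto a stable orbit *around* the optimum. Every one of the first $\Omega(\epsilon^{-2/3})$ iterates then has error $\Omega(\epsilon^{1/3})$.

Our upper bounds require a valid Euclidean Lipschitz constant. The constant of Jojic et al. is valid for pairwise slaves and must be rescaled for larger ones. Our lower bounds cover both choices.

## 2. Related Work

The algorithm we study combines the smoothing of Nesterov (2005) with an accelerated method (Nesterov, 1983; Tseng, 2008). Savchynskyy et al. (2011) revisit its Lipschitz constant, and Lee et al. (2020) accelerate coordinate methods on a similar objective. These analyses give $O(1/\epsilon)$ upper bounds. We give matching upper and lower bounds for a fixed model.

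Modified algorithms can exploit piecewise linearity. For matrix games, restarting at decreasing smoothing levels takes $O(\log(1/\epsilon))$ iterations (Gilpin et al., 2012). Bach (2021) extrapolates across smoothing levels. Our lower bounds concern a single run at a single temperature and do not apply to these methods.

Su et al. (2016) describe Nesterov's method by a differential equation, and we use their energy function. The closest earlier lower bounds show that the continuous-time rate $1/t^2$ is attained on $|x|$ (Apidopoulos et al., 2018; Aujol et al., 2019). Read naively, this rate predicts $1/\epsilon$ iterations. We determine how long the discrete algorithm follows it.

Our upper bounds start from the summability of $k^2\|\nabla f\|^2$ along Nesterov's method (Shi et al., 2022), combined with the error bound of Hoffman (1952). The upper half of Proposition 4.1 is the familiar error accumulation estimate of Devolder et al. (2014). Our lower bounds need its reverse.

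The exponent $2/3$ also governs the matrix-vector complexity of matrix games (Kornowski & Shamir, 2024; Karmarkar et al., 2026). There the hard instances grow with $1/\epsilon$ and the algorithm is different.

Finally, the orbit in our construction belongs to the wedge billiard of Lehtihet & Miller (1986), who studied its stable islands numerically. The observation that Lipschitz invariants obstruct summable perturbations goes back to Easton (1978).

## 3. Background

### 3.1. Lagrangian relaxation

Slave $c$ has a finite potential $\phi_c$ over the variables in $\pi_c$, where $|\pi_c|\le s$. We assume that some variable with at least two labels is shared. Writing configurations as indicator vectors $x^c$, the master problem is

$$\text{minimize}\quad m(\nu)=\sum_c\max_{x^c}\big\{\phi_c(x^c)+\langle\nu^c,x^c\rangle\big\}\qquad\text{subject to}\quad\sum_{c:\,i\in\pi_c}\nu^c_{i,a}=0\quad\forall i,a.\tag{MSTR}$$

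Let $m^\star$ be the optimal value and $f=m-m^\star$. On the feasible subspace, $f=\max_j\ell_j$. There is one affine *piece* $\ell_j$ for each of the $M$ tuples of slave configurations. Its *slope* $a_j$ is the projection of the stacked indicator vectors onto the feasible subspace. Thus $a_j=0$ exactly when the tuple is consistent on shared variables.

Only the component of $\nu$ in the span of the slopes matters, so we work in that span. Uniform distributions are consistent, so $\sum_ja_j=0$ and $f$ has bounded sublevel sets. Let $\mathcal P$ be its set of minimizers. By Hoffman (1952), there is $\gamma>0$, depending only on the slopes, with

$$f(\nu)\ge\gamma\operatorname{dist}(\nu,\mathcal P).\tag{EB}$$

We call the relaxation *strictly tight* if, at some feasible $\nu$, every choice of one maximizer per slave is consistent. When all variables are shared, strict complementarity shows that this means the primal relaxation has a unique optimum and that optimum is integral.

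### 3.2. Accelerated dual decomposition

The smoothed objective, shifted by $m^\star$, is

$$F=\mu\ln\Big(\frac1M\sum_je^{\ell_j/\mu}\Big),\qquad\mu=\frac{\epsilon}{2\ln M},\qquad\text{so that}\quad f-\frac\epsilon2\le F\le f.$$

We take $L=\kappa/\mu$ for a constant $\kappa>0$, and write $h=1/L=\Theta(\epsilon)$. Jojic et al. use $\kappa=1$. Under any distribution, $\langle u,x^c\rangle$ has variance at most $s\|u\|^2/2$. Hence $\nabla F$ is $L$-Lipschitz whenever $\kappa\ge s/2$.

Let $t_{-1}=0$, and let $t_k\ge1$ solve $t_k^2-t_k=t_{k-1}^2$. Put $\alpha_k=ht_k$ and $A_k=ht_{k-1}^2$, so that $A_{k+1}=A_k+\alpha_k$. Algorithm 2 of Jojic et al., with $\theta_k=1/t_k$, reads

$$A_{k+1}\eta_k=A_k\nu_k+\alpha_k\zeta_k,\qquad\zeta_{k+1}=\zeta_k-\alpha_kg_k,\qquad A_{k+1}\nu_{k+1}=A_k\nu_k+\alpha_k\zeta_{k+1},\tag{RUN}$$

where $g_k=\nabla F(\eta_k)$ and $\zeta_0=\nu_0$. The standard start is $\nu_0=0$. Any other start amounts to dividing the unary potentials differently among the slaves.

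Call $\nu_k$ *accurate* if $f(\nu_k)\le\epsilon$. We use three measures of running time:

- $T_{\rm first}$ is the first accurate index.
- $N$ is the total number of inaccurate iterates.
- $T_{\rm last}$ is the first index from which all iterates are accurate.

Clearly $T_{\rm first}\le N\le T_{\rm last}$. All statements below are for sufficiently small $\epsilon$. Constants may depend on the model, the start and the other fixed parameters, but never on $\epsilon$ or $k$.

## 4. Lower bounds

Section 4.1 shows that the algorithm nearly conserves an energy. Section 4.2 deduces that most iterates are inaccurate for a long time. Section 4.3 constructs a model on which all of them are.

### 4.1. Conservation of energy

We use very little about the smoothing. Let $f$ be any finite maximum of affine pieces with minimum $0$. A finite or infinite sequence obeying (RUN) is a *$B$-run* if, for every $k$, some convex combination $\bar\ell_k$ of the pieces satisfies

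$$\bar\ell_k(\eta_k)\ge f(\eta_k)-Bh,\qquad\|g_k-\nabla\bar\ell_k\|\le Bh.$$

The Gibbs average of the pieces has slope $\nabla F(\eta_k)$ and satisfies $\bar\ell_k(\eta_k)\ge F(\eta_k)$. The algorithm is therefore a $B$-run with the constant $B=\epsilon/h=2\kappa\ln M$. It remains a $B$-run, for a suitable constant $B$, if entropy is replaced by any bounded proximal term on the slave distributions. This includes convex free energies on tree slaves.

Fix a minimizer $\nu^\star$ and let $U_k=A_k(\nu_k-\nu^\star)$ and $V_k=\zeta_k-\nu^\star$. Then

$$V_{k+1}=V_k-\alpha_kg_k,\qquad U_{k+1}=U_k+\alpha_kV_{k+1}.$$

These are Euler steps for a particle with position $U$, velocity $V$ and clock $A$. Define

$$E_k=A_kf(\nu_k)+\tfrac12\|V_k\|^2,\qquad\lambda_k=-\bar\ell_k(\nu^\star)\ge0.$$

**Proposition 4.1** *In every $B$-run, for $k\le h^{-2/3}$,*

$$\Big|E_k-E_0+\sum_{i<k}\alpha_i\lambda_i\Big|=O(hk+h^2k^3).$$

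For proof see Appendix A. Only pieces that are inactive at $\nu^\star$ contribute to $\lambda_k$.

### 4.2. Slow models

**Proposition 4.2** *Each point $\nu^\star$ in the relative interior of $\mathcal P$ has a radius $r(\nu^\star)>0$ for which the following holds. Let $\nu_0\notin\mathcal P$, and suppose that either*

*(a) $\mathcal P$ is a single point, or*

*(b) $\|\nu_0-\nu^\star\|<r(\nu^\star)$ for some such $\nu^\star$.*

*Then for every $B$ there is $c_0>0$ such that, in every $B$-run, only $O(h^{-1/3})$ of the indices $k\le c_0h^{-2/3}$ satisfy $f(\nu_k)\le Bh$.*

For proof see Appendix A. In particular, $N=\Omega(\epsilon^{-2/3})$ from these starts.

At an interior point of $\mathcal P$ all active slopes vanish, so the relaxation is strictly tight. For every other model, $\mathcal P$ has empty interior, and case (b) covers almost every start near its relative interior.

A weaker bound holds for all models. Since $\|\nu_k-\nu_0\|=O(A_k)=O(hk^2)$, every non-optimal start has $T_{\rm first}=\Omega(\epsilon^{-1/2})$.

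### 4.3. A stable orbit

Consider one variable with four labels, shared by two slaves. With $\rho=\sqrt{21}$, set

$$v=\big(4-\rho,\;-1,\;-3,\;4-\tfrac\rho2\big),\qquad\phi_1=\tfrac12v,\qquad\phi_2=-\tfrac12v-(0,0,0,2).\tag{ORB}$$

Labels 1, 2 and 3 tie for the MAP value $m^\star=0$.

Each label behaves as a particle on a line. The first slave pushes the highest particle down, and the second pushes the lowest one up. Label 4 takes part only briefly. It leaves the other three on a periodic orbit in which they take turns at the top and never all meet.

From one exchange to the next, nearby orbits evolve by the map

$$\Psi(Q,\omega)=\big(Q',\;2\sqrt{Q'}-\omega\big),\qquad Q'=\tfrac34\omega^2+\tfrac54-Q,$$

whose fixed point $\xi^\star=(1,1)$ is the periodic orbit. The algorithm perturbs every application of $\Psi$, and there are about $\epsilon^{-1/3}$ applications. We therefore need stability that does not deteriorate with their number.

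**Proposition 4.3** *For every sufficiently small disc $\mathcal O$ around $\xi^\star$ there is $\delta>0$ such that any sequence, of any length, with*

$$\|\xi_0-\xi^\star\|+\sum_n\|\xi_{n+1}-\Psi(\xi_n)\|\le\delta$$

*remains in $\mathcal O$.*

The perturbations in the first $k$ iterations sum to $O(\sqrt h+h^2k^3)$. This gives our main lower bound.

**Proposition 4.4** *For every $B$ there is $c_0>0$ such that every $B$-run on (ORB) from $\nu_0=0$ satisfies*

$$f(\nu_k)\ge\frac{c_0}{1+hk^2}\qquad\text{for all }k\le c_0h^{-2/3}.$$

*In particular, all these iterates have error $\Omega(\epsilon^{1/3})$, and $T_{\rm first}=\Omega(\epsilon^{-2/3})$.*

Both propositions are proved in Appendix A.

## 5. Convergence guarantees

We now show that the algorithm of Section 3.2 attains these lower bounds. Let $\nu_\mu$ minimize $F$, and let $R=\|\nu_0-\nu_\mu\|$. Since $f(\nu_\mu)\le\epsilon/2$, the distance $R$ stays bounded as $\epsilon\to0$.

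**Proposition 5.1** *Let $\kappa\ge s/2$. For every model and every start:*

*(a) $N\le1+4(RL/\gamma)^{2/3}=O(\epsilon^{-2/3})$.*

*(b) $T_{\rm last}=O(\epsilon^{-7/9})$. If $\mathcal P$ is a single point, then $T_{\rm last}=O(\epsilon^{-2/3})$.*

*(c) If the relaxation is strictly tight, then at all but $O(\epsilon^{-1/2})$ iterates the maximizers of the slaves are consistent. These iterates are exactly optimal and certify a MAP assignment.*

The proof is given in Appendix A. Together with Section 4, it yields the following rates for $\kappa\ge s/2$.

| Model | Non-optimal start | Rate |
|---|---|---|
| Strictly tight | any | $T_{\rm first},N=\Theta(\epsilon^{-1/2})$ |
| Not strictly tight | near the relative interior of $\mathcal P$ | $N=\Theta(\epsilon^{-2/3})$ |
| Unique dual optimum | any | $N,T_{\rm last}=\Theta(\epsilon^{-2/3})$ |
| (ORB) | $\nu_0=0$ | $T_{\rm first},N=\Theta(\epsilon^{-2/3})$ |

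Thus no fixed model needs $1/\epsilon$ iterations, and $2/3$ is the smallest exponent of $T_{\rm first}$ that holds for all models.

## 6. Random grids

The synthetic experiments of Jojic et al. use grids with Gaussian pairwise potentials. Large models of this kind are slow from the standard start.

**Proposition 6.1** *Take an $n\times n$ grid with $q\ge2$ labels and independent $\mathcal N(0,\sigma^2)$ entries in its edge tables. Let the slaves be its edges, or its faces with shared edges weighted by $\frac12$. There is $p=p(q,\sigma)>0$ such that, with probability at least $1-(1-p)^{\lfloor n/7\rfloor^2}$, the conclusion of Proposition 4.2 holds for $\nu_0=0$.*

For proof see Appendix A. On this event $N=\Omega(\epsilon^{-2/3})$ for every $\kappa$, and $N=\Theta(\epsilon^{-2/3})$ for $\kappa\ge s/2$. Our value of $p$ is very small, so the statement is informative only for large $n$.

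## 7. Discussion

On a fixed model, accelerated dual decomposition is faster than its original guarantee, and what limits it is the slow decay of an oscillation. On (ORB), the best error is still of order at least $\epsilon^{1/3}$ after $c_0\epsilon^{-2/3}$ iterations. It then falls to $\epsilon$ within a constant factor of that time.

Jojic et al. propose two routes to further speed: other proximal terms and annealing. The first cannot change the worst-case exponent while the temperature and step size stay proportional to $\epsilon$. Our bounds leave the second available.

Two questions remain open. When the dual optimum is not unique, we place the worst-case exponent of $T_{\rm last}$ only between $2/3$ and $7/9$. We also do not know whether almost every model that is not strictly tight is slow from the standard start.

## A. Proofs of Propositions

Let $G=\max_j\|a_j\|$. We have $t_0=1$ and $\frac12\le t_k-t_{k-1}\le1$. Together with (RUN), this gives

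$$\frac{k+2}2\le t_k\le k+1,\qquad hA_{k+1}=\alpha_k^2,\qquad\sum_{i<k}\alpha_i^2\le h^2k^3,\qquad\nu_{k+1}=\eta_k-hg_k.$$

Both $\nu_k$ and $\eta_k$ are convex combinations of $\zeta_0,\dots,\zeta_k$.

**Proof of Proposition 4.1.** Let $\bar g_k=\nabla\bar\ell_k$, $\delta_k=(f-\bar\ell_k)(\nu_{k+1})$ and $d_k=(f-\bar\ell_k)(\nu_k)$. Both gaps are nonnegative. Also $\delta_k=O(h)$, because $\|\nu_{k+1}-\eta_k\|=O(h)$. We have

$$\tfrac12\|V_{k+1}\|^2-\tfrac12\|V_k\|^2=-\alpha_k\langle g_k,V_{k+1}\rangle-\tfrac12\alpha_k^2\|g_k\|^2,$$

$$\alpha_k\langle\bar g_k,V_{k+1}\rangle=\langle\bar g_k,U_{k+1}-U_k\rangle=A_{k+1}\bar\ell_k(\nu_{k+1})-A_k\bar\ell_k(\nu_k)+\alpha_k\lambda_k.$$

Therefore

$$E_{k+1}-E_k+\alpha_k\lambda_k=-A_kd_k+A_{k+1}\delta_k-\tfrac12\alpha_k^2\|g_k\|^2-\alpha_k\langle g_k-\bar g_k,V_{k+1}\rangle.$$

The last three terms are $O(\alpha_k^2(1+\|V_{k+1}\|))$. Let $\bar V$ be the largest $\|V_k\|$ for $k\le h^{-2/3}$. Summing gives $\bar V^2/2\le E_0+O(1+\bar V)$. So all iterates in this range are bounded, and the three terms sum to $O(h^2k^3)$.

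It remains to bound $\sum_iA_id_i$, in which $A_0=0$. For $i\ge1$,

$$d_i=\delta_{i-1}+(\bar\ell_{i-1}-\bar\ell_i)(\nu_i)\le\delta_{i-1}+\delta_i+\langle\bar g_i-\bar g_{i-1},\nu_{i+1}-\nu_i\rangle,$$

where we used $\bar\ell_{i-1}(\nu_{i+1})\le f(\nu_{i+1})$. Put $w_i=A_i(\nu_{i+1}-\nu_i)=\alpha_i(\zeta_{i+1}-\nu_{i+1})$. Then $w_0=0$ and

$$w_i-w_{i-1}=(\alpha_i-\alpha_{i-1})(\zeta_i-\nu_i)-\alpha_i^2g_i-h(\zeta_{i+1}-\nu_i)=O(h+\alpha_i^2).$$

Summation by parts now gives

$$\sum_{i<k}A_id_i\le O(h^2k^3)+2G\sum_{1\le i<k}\|w_i-w_{i-1}\|=O(hk+h^2k^3).\qquad\square$$

**Proof of Proposition 4.2.** (a) Let $\hat E_k=E_0-\sum_{i<k}\alpha_i\lambda_i$, where $E_0>0$. We first bound $\hat E_k$ from below for $k\le h^{-2/3}$, treating three ranges of the clock.

*Early steps.* The $\lambda_k$ are bounded. So for a small constant $\tau_0>0$, we have $\hat E_k\ge E_0/2$ whenever $A_k\le\tau_0$.

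*Late steps.* By Proposition 4.1 and (EB), $\|\nu_{k+1}-\nu^\star\|=O(1/A_{k+1})$. Hence there are constants $\tau_1>\tau_0$ and $\beta>0$ such that, once $A_{k+1}\ge\tau_1$, every piece inactive at $\nu^\star$ is at most $-\beta$ at $\nu_{k+1}$. These pieces have total weight at most $\delta_k/\beta$ in $\bar\ell_k$, so $\lambda_k=O(h)$. All late steps together lower $\hat E$ by $O(hA_k)=O(h^{2/3})$.

*Intermediate steps.* Suppose $\tau_0<A_{k+1}<\tau_1$. Then $k=O(h^{-1/2})$, so $E_{k+1}=\hat E_{k+1}+O(\sqrt h)$. By (EB),

$$\lambda_k\le\delta_k+G\|\nu_{k+1}-\nu^\star\|\le\delta_k+\frac{GE_{k+1}}{\gamma\tau_0}\le C_1\big(\hat E_{k+1}+C_2\sqrt h\big).$$

Thus $\hat E_k+C_2\sqrt h\le(1+C_1\alpha_k)(\hat E_{k+1}+C_2\sqrt h)$. Over this range, $\hat E+C_2\sqrt h$ shrinks by a factor of at most $\exp(C_1\tau_1)$.

So $\hat E_k$ is bounded below by a positive constant. By Proposition 4.1, there are $c_0,E_*>0$ such that $E_k\ge E_*$ for all $k\le c_0h^{-2/3}$.

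Now let $k<k'$ be two indices in this range with $f\le Bh$, and let $\Delta=A_{k'}-A_k\ge\alpha_{k'-1}$. By (EB), both $\|U_k\|$ and $\|U_{k'}\|$ are at most $BhA_{k'}/\gamma\le B\Delta^2/\gamma$. Also $A_kf(\nu_k)=O(h^{2/3})$, so $\|V_k\|\ge\sqrt{E_*}$. But

$$U_{k'}-U_k=\Delta V_k+O(\Delta^2),$$

which forces $\Delta=\Omega(1)$. The clock reaches only $O(h^{-1/3})$ in this range, so there are only $O(h^{-1/3})$ such indices.

(b) Let $I$ be the set of pieces active at $\nu^\star$. They vanish on all of $\mathcal P$, because $\nu^\star$ is in its relative interior. Let $\Pi$ project onto the span $\mathcal W$ of their slopes, and define $\tilde f(u)=\max_{j\in I}\langle a_j,u\rangle$ on $\mathcal W$.

Then $f(\nu)\ge\tilde f(\Pi(\nu-\nu^\star))$, with equality near $\nu^\star$, so $\tilde f\ge0$. If $\tilde f(u)=0$, then $\nu^\star+tu\in\mathcal P$ for small $t>0$. This gives $u\perp\mathcal W$, so $u=0$. Hence $\tilde f$ has a unique minimizer.

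Choose $r$ so that, within distance $2r$ of $\nu^\star$, the pieces outside $I$ are at most some $-\beta<0$. Let $\|\nu_0-\nu^\star\|<r$. For $c_0$ small, Proposition 4.1 keeps $\zeta_k$, and hence $\eta_k$, within $2r$ of $\nu^\star$ for $k\le c_0h^{-2/3}$.

The pieces outside $I$ then have weight at most $Bh/\beta$. Discarding them and renormalizing changes the slope of $\bar\ell_k$ by $O(h)$ and at most doubles its gap. So $\Pi(\nu_k-\nu^\star)$ is a $B'$-run for $\tilde f$, for a constant $B'\ge B$. Its start is nonzero because $\nu_0\notin\mathcal P$. Part (a) applies. $\square$

**Proof of Proposition 4.3.** We use the KAM theorem in the following form. See Siegel & Moser (1971) for invariant curves around elliptic points. Their smooth interpolation is due to Lazutkin and to Pöschel (1982), and Shang (2000) gives the version for maps with small twist.

> *Let $\Psi$ be a real-analytic area-preserving map near a fixed point in the plane. Suppose its eigenvalues $e^{\pm i\vartheta_0}$ lie on the unit circle and are not roots of unity, and its first Birkhoff coefficient is nonzero. Then every neighborhood of the fixed point contains a $C^1$-embedded annulus $S^1\times[0,1]$ whose circles $\Gamma_u$ surround the fixed point, such that $\Psi(\Gamma_u)=\Gamma_u$ for all $u$ in a closed set $\Omega\subseteq[0,1]$ of positive measure.*

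*Eigenvalues.* Our map updates $Q$ and then $\omega$, each with Jacobian determinant $-1$, so it preserves area. Its derivative at $\xi^\star$ is

$$\begin{pmatrix}-1&3/2\\-1&1/2\end{pmatrix},$$

so $2\cos\vartheta_0=-\frac12$. This is not an algebraic integer, so the eigenvalues are not roots of unity.

*Birkhoff coefficient.* The Birkhoff normal form gives curves

$$Q=1+u(\varphi),\qquad\omega=1+w(\varphi+\vartheta/2)$$

of small amplitude $b$, on which $\Psi$ acts as $\varphi\mapsto\varphi+\vartheta$ up to $O(b^4)$. The coefficient of $b^2$ in $\vartheta$ is a nonzero multiple of the first Birkhoff coefficient.

Let $u_n,w_n$ be the Fourier coefficients, normalized by $w_1=b$. They are $O(b^2)$ for $n=0,\pm2$ and $O(b^3)$ for $|n|\ge3$. With $\sigma_n=2\cos(n\vartheta/2)$, the two updates read

$$\sigma_nu_n=\big[\tfrac32w+\tfrac34w^2\big]_n,\qquad\sigma_nw_n=\big[u-\tfrac14u^2+\tfrac18u^3\big]_n$$

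up to $O(b^4)$. At first order, $u_1=\sigma_1b$ and $\sigma_1^2=\frac32$. At second order,

$$2u_0=\tfrac32w_0+\tfrac32b^2,\quad2w_0=u_0-\tfrac34b^2,\quad-\tfrac12u_2=\tfrac32w_2+\tfrac34b^2,\quad-\tfrac12w_2=u_2-\tfrac38b^2.$$

Hence $w_0=0$ and $u_0=u_2=-w_2=\frac34b^2$. At third order,

$$\sigma_1u_1=\tfrac32b(1+w_0+w_2)=\tfrac32b\big(1-\tfrac34b^2\big),$$

$$\sigma_1b=u_1\big(1-\tfrac12(u_0+u_2)+\tfrac38u_1^2\big)=u_1\big(1-\tfrac3{16}b^2\big).$$

Multiplying these gives $2\cos\vartheta=\sigma_1^2-2=-\frac12-\frac{45}{32}b^2+O(b^3)$. The Birkhoff coefficient is therefore nonzero.

*A Lipschitz invariant.* Take an annulus inside $\mathcal O$, and let $\mathcal I(\xi)$ be the measure of the set of $u\in\Omega$ for which $\xi$ lies outside $\Gamma_u$. This function is continuous, constant on each side of the annulus, and 1-Lipschitz in the coordinate $u$. So it is $K$-Lipschitz on the plane for some $K$.

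The map $\Psi$ is injective and preserves each $\Gamma_u$ with $u\in\Omega$, so it preserves their interiors. Hence $\mathcal I\circ\Psi=\mathcal I$ on $\mathcal O$. Also $\mathcal I(\xi^\star)=0$, while $\mathcal I=|\Omega|$ outside $\mathcal O$. For $\delta<|\Omega|/K$, induction gives $\mathcal I(\xi_n)\le K\delta<|\Omega|$, so $\xi_n\in\mathcal O$. $\square$

**Proof of Proposition 4.4.** A feasible $\nu$ has the form $(\nu^1,-\nu^1)$. Put $Y^k=A_k(v+2\nu_k^1)$ and $W^k=v+2\zeta_k^1$. If $p^1,p^2$ are the two slaves' label distributions in $\bar\ell_k$, then

$$W^{k+1}=W^k-\alpha_k\big(p^1-p^2+O(h)\big),\qquad Y^{k+1}=Y^k+\alpha_kW^{k+1},$$

with $Y^0=0$ and $W^0=v$. By Proposition 4.1, $W^k$ is bounded for $k\le h^{-2/3}$, and all steps below lie in this range. Moreover,

$$2A_kf(\nu_k)\ge\max_{a\le3}Y_a^k-\min_{a\le3}Y_a^k.\tag{1}$$

At position $Y$ and time $A$, the *top* label maximizes $Y_a$, and the *bottom* label minimizes $Y_a+4A\,\mathbf 1[a=4]$. Step $k$ evaluates the slaves at position $Y^k+\alpha_kW^k$ and time $A_{k+1}$. By the definition of a $B$-run, a label at distance $d$ from the top has weight at most $2B\alpha_k^2/d$ in $p^1$. The same holds for the bottom and $p^2$. We compare the run with the exact motion

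$$Y'=W,\qquad W'=e_{\rm bottom}-e_{\rm top}.$$

*Step 1: tracking for bounded time.* Consider an exact solution on $[A_k,\tau]$ that starts at $(Y^k,W^k)$, where $\tau-A_k\le6$. Suppose that at each time $A$, the top and the bottom lead their runners-up by at least $c_1\operatorname{dist}(A,\mathcal S)$, for a constant $c_1>0$ and a set $\mathcal S$ of at most four instants. We claim that the run stays within $O(\bar\alpha)$ of this solution, where $\bar\alpha=\sqrt{h\tau}$ bounds the step lengths.

Let $\varepsilon_j=\bar\alpha+\max_{k\le i\le j}\|Y^i-Y(A_i)\|$. Consider a step $i\le j$ with $\operatorname{dist}(A_i,\mathcal S)>C\varepsilon_j$, for a large constant $C$. The exact top and bottom do not change during this step, and the run sees the same ones with margin at least $\bar\alpha$. Its force therefore has error $O(\bar\alpha)$.

The remaining steps have bounded forces and total length $O(\varepsilon_j)$. So $\|W^{j+1}-W(A)\|=O(\varepsilon_j)$ on $[A_j,A_{j+1}]$. This gives $\varepsilon_{j+1}\le(1+O(\alpha_j))\varepsilon_j$, which proves the claim.

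*Step 2: the periodic orbit.* Suppose label 4 is neither top nor bottom. Subtract the mean from the first three positions and from the first three velocities. While $Y_1>Y_2>Y_3$, the accelerations are $(-1,0,1)$, and the following quantities are constant:

$$H=Y_1-Y_3+\tfrac12(W_1^2+W_2^2+W_3^2),\qquad\omega=-W_2,$$

$$Q=\tfrac14(W_1-W_2)^2+\tfrac12(Y_1-Y_2),\qquad Q'=\tfrac14(W_2-W_3)^2+\tfrac12(Y_2-Y_3).$$

Since the velocities sum to zero, $Q+Q'=\frac12H+\frac34\omega^2$. With $\chi=W_1-W_3$, the quantities $(H,Q,\omega,\chi)$ are smooth coordinates for the centered state. The *reference state*

$$Y=\big(\tfrac78,0,-\tfrac78\big),\qquad W=\big(\tfrac12,-1,\tfrac12\big)$$

has coordinates $(\frac52,1,1,0)$.

When particles 2 and 3 cross, we relabel by the symmetry $(Y_1,Y_2,Y_3)\mapsto(-Y_2,-Y_3,-Y_1)$, and likewise for $W$. This preserves $H$. The new $Q$ is $Q'$, and the new $\omega$ is the old $W_3=2\sqrt{Q'}-\omega$. Set $\lambda=\sqrt{2H/5}$ and $\xi=(Q/\lambda^2,\omega/\lambda)$. A crossing then acts as $(H,\xi)\mapsto(H,\Psi(\xi))$.

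From the reference state, the crossing occurs after time $\frac12$, at relative speed 2. After time 1, the reference state recurs. Throughout, the top is at least $\frac12$ above the mean and the bottom at least $\frac12$ below it.

The crossing is transversal and $\chi'=-2$. By continuity, the reference state has a neighborhood $\mathcal U$ from which every solution:

- reaches $\chi=0$ after one crossing and a time in $[\frac12,2]$;
- has the margins required in Step 1, with a uniform $c_1$;
- keeps its top and bottom at least $\frac13$ from the mean.

We call such a stretch an *arc*. Let $\bar Y,\bar W$ be the means of the first three coordinates. Label 4 stays out of contention during an arc if, at its start,

$$-4A<Y_4-\bar Y<0,\qquad-3<W_4-\bar W<-2.\tag{2}$$

Both position inequalities gain slack at least $\frac12$ during the arc.

*Step 3: the launch.* From $Y=0$ and $W=v$, the exact solution has four phases.

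| Time | Top | Bottom | Gap that closes next |
|---|---|---|---|
| $(0,4)$ | 4 | 3 | $Y_2-Y_3=A(4-A)/2$ |
| $(4,\rho)$ | 4 | 2 | $Y_4-Y_1=A(\rho-A)/2$ |
| $(\rho,5)$ | 1 | 2 | $Y_1-Y_3=(A-1)(5-A)/2$ |
| $(5,\frac{11}2]$ | 3 | 2 | none |

At $A=5$, the first three positions are $(-3,-\frac92,-3)$ and their velocities are $(-1,0,1)$. So at $A=\frac{11}2$, labels $(3,1,2)$ are in the reference state, with $\bar Y=-\frac72$ and $\bar W=0$. At that time $Y_4=\frac{65}2-\frac{33}4\rho\approx-5.31$ and $W_4=4-\frac32\rho\approx-2.87$, so (2) holds.

The initial velocities are distinct and all crossings are transversal. Step 1 therefore applies with $\mathcal S=\{0,4,\rho,5\}$, and the run arrives within $O(\sqrt h)$ of this state.

*Step 4: iteration.* Let $K=\lfloor c_0h^{-2/3}\rfloor$. Suppose that at an index $k\le K$ the run is in $\mathcal U$ and satisfies (2). Start an exact arc from its actual state, and advance the run to the last index before that arc ends.

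By Step 1, the new values of $(H,\xi,\chi,W_4-\bar W)$ differ from $(H,\Psi(\xi),0,W_4-\bar W)$ by $O(\sqrt{h(A_K+3)})$. The position inequalities in (2) persist. Each such advance takes time at least $\frac13$. All errors up to index $K$, including that of the launch, therefore sum to

$$O\big(\sqrt h\,(A_K+3)^{3/2}\big)=O\big(\sqrt h+c_0^3\big).$$

Choose $c_0$ small. Then $H$ and $W_4-\bar W$ barely move, $\chi$ is nearly zero after each advance, and Proposition 4.3 keeps $\xi$ near $\xi^\star$. By induction, every advance ends in $\mathcal U$ with (2) satisfied.

The right side of (1) is thus at least $\frac12$ for all $k\le K$ with $A_k\ge\frac{11}2$. If $A_k$ is below a small constant $\tau_0$, then $f(\nu_k)\ge f(0)-O(A_k)\ge f(0)/2$. On $[\tau_0,\frac{11}2]$, the first three exact positions have spread bounded away from zero, so (1) and Step 1 give $f(\nu_k)=\Omega(1)$. Since $A_k\le hk^2$, the claim follows after decreasing $c_0$. $\square$

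**Proof of Proposition 5.1.** Write $\tilde g_k=\nabla F(\nu_k)$ and $D(u,\eta)=F(u)-F(\eta)-\langle\nabla F(\eta),u-\eta\rangle$. Smoothness and convexity give $D(\eta_k,\nu_{k+1})\ge\frac h2\|g_k-\tilde g_{k+1}\|^2$. Hence, for every $u$,

$$F(\nu_{k+1})+\tfrac h2\|\tilde g_{k+1}\|^2\le F(u)-D(u,\eta_k)+\langle g_k,\eta_k-u\rangle-\tfrac h2\|g_k\|^2.\tag{3}$$

Add the cases $u=\nu_k$ and $u=\nu_\mu$ with weights $A_k$ and $\alpha_k$, and sum over the steps. This yields

$$A_k\big(F(\nu_k)-F(\nu_\mu)\big)+\tfrac12\|\zeta_k-\nu_\mu\|^2+\sum_{i<k}\Big(\tfrac12\alpha_i^2\|\tilde g_{i+1}\|^2+\alpha_iD(\nu_\mu,\eta_i)\Big)\le\tfrac12R^2.\tag{4}$$

Since $F\le0$ on $\mathcal P$, convexity and (EB) also give

$$\|\nabla F(\nu)\|\ge\frac{\gamma F(\nu)}{F(\nu)+\epsilon/2}\qquad\text{whenever }F(\nu)>0.\tag{5}$$

(a) An inaccurate iterate has $F>\epsilon/2$, so its gradient has norm at least $\gamma/2$. Also $\alpha_{k-1}\ge hk/2$. If $n$ indices $k\ge1$ are inaccurate, then (4) gives $h^2\gamma^2n^3/48\le R^2$.

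(b) We have $\eta_k-\nu_k=\beta_k(\nu_k-\nu_{k-1})$, where

$$\beta_k=\frac{t_{k-1}-1}{t_k}=\frac{t_{k-2}^2}{t_{k-1}t_k}\ge1-\frac4k.$$

Define

$$J_k=F(\nu_k)-\frac\epsilon4+\frac{\|\nu_k-\nu_{k-1}\|^2}{2h}+\frac h2\|\tilde g_k\|^2.$$

If $J_k\le\epsilon/4$, then $\nu_k$ is accurate. The last two terms of (3) equal $(\|\eta_k-u\|^2-\|\nu_{k+1}-u\|^2)/(2h)$. Taking $u=\nu_k$ gives

$$J_{k+1}\le\beta_k^2J_k+(1-\beta_k^2)\big(F(\nu_k)-\tfrac\epsilon4\big)-\tfrac h2\beta_k^2\|\tilde g_k\|^2.$$

By (4), the middle term is at most $16R^2/(hk^3)$. Whenever it is positive, (5) gives $\|\tilde g_k\|\ge\gamma/3$. So there is $K_0=\Theta(h^{-2/3})$ such that $J_{k+1}\le\beta_k^2J_k$ for all $k\ge K_0$. The product of the $\beta_k$ telescopes, and we obtain

$$J_k\le64\,(i/k)^6\max(J_i,0)\qquad\text{for }k\ge i\ge K_0.\tag{6}$$

By (4), $\|\nu_k-\nu_{k-1}\|\le4R/k$, so $J_{K_0}=O(h^{1/3})$. Then (6) gives $T_{\rm last}=O(K_0h^{-1/9})=O(h^{-7/9})$.

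Now suppose $\mathcal P$ is a point. By (a), two consecutive iterates $\nu_{i-1},\nu_i$ are accurate for some $i\in[K_0,K_0+2N+2]$. By (EB), they are within $2\epsilon/\gamma$ of each other, so $J_i=O(\epsilon)$. Then (6) gives $T_{\rm last}=O(i)=O(\epsilon^{-2/3})$.

(c) Let $\nu^\circ$ witness strict tightness, and let $I$ be the pieces active there. They have zero slope, so they are identically zero. All other pieces are at most some $-\beta<0$ at $\nu^\circ$. From $F(\nu_\mu)\le F(\nu^\circ)$ we get $\ell_j(\nu_\mu)\le-\beta+\epsilon/2$ for $j\notin I$.

Suppose an inconsistent tuple $j$ is maximal at $\nu_{k+1}$. Then $j\notin I$ and $\ell_j(\eta_k)\ge-G^2h$. So the pieces outside $I$ have Gibbs weight at least $p_0=e^{-G^2/\kappa}/M$ at $\eta_k$. With $\bar\ell_k$ the Gibbs average,

$$D(\nu_\mu,\eta_k)=F(\nu_\mu)+\big(\bar\ell_k-F\big)(\eta_k)-\bar\ell_k(\nu_\mu)\ge-\tfrac\epsilon2+p_0\big(\beta-\tfrac\epsilon2\big)\ge\tfrac12p_0\beta.$$

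By (4), the $\alpha_k$ at such indices have a bounded sum. Since $\alpha_k\ge hk/2$, there are $O(h^{-1/2})$ of them. $\square$

**Proof of Proposition 6.1.** Inside a $7\times7$ patch, consider the central $5\times5$ *block* and the *ring* of eight nodes around its center. Call a labeling of an edge that touches the block *legal* if:

- its endpoints on the ring have labels in $\{1,2\}$;
- its other endpoints in the block have label 1;
- when it is a ring edge, its two labels are equal, except on one chosen ring edge where they differ.

Consider the event that each such table is entrywise within $\delta_1$ of $0$ on legal labelings and of $-1$ on the others. Here $\delta_1\le\delta=1/64$ is an absolute constant chosen below. The event has probability $p(q,\sigma)>0$, independently for disjoint patches. It suffices to prove the conclusion on this event.

Write $\nu^{\rm b}$ for the multipliers of the block variables, and suppose $\|\nu^{\rm b}\|\le\delta$. The ring nodes of any slave form a path. So any illegal slave configuration can be made legal by changing only block variables. This raises its score by at least $\frac12-8\delta_1-8\delta\ge\frac14$.

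Each slave $c$ that meets the ring lies in the block and has exactly two legal configurations. Encode their ring labels by sign vectors $\pm\varsigma^c$. Half the difference of their scores is

$$\psi_c(\nu)=b_c+\tfrac12\sum_i\varsigma_i^c(\nu_{i,1}^c-\nu_{i,2}^c),$$

where $|b_c|\le4\delta_1$, and $b_c\ne0$ almost surely.

Let $u_c$ be the slope of $\psi_c$ on the feasible subspace. These slopes are linearly independent. Indeed, $\sum_cw_cu_c=0$ says that $w_c\varsigma_i^c$ depends only on $i$. This value is preserved along seven ring edges and negated along the eighth, so it is zero.

Let $\Pi$ project onto the span of the $u_c$. On this span, $\tilde f=\sum_c|\psi_c|$ has a unique zero $\tilde\nu\ne0$. Choose $\delta_1$ so that $\|\tilde\nu\|\le\delta/8$.

In a legal tuple, all slaves agree on the block variables off the ring. The block part of the tuple's slope is therefore $\sum_c\pm u_c$, which is the slope of the corresponding piece of $\tilde f$. As long as $\|\eta_k^{\rm b}\|\le\delta$, illegal tuples have weight at most $4Bh$. So $\Pi\nu_k$ is a $B'$-run for $\tilde f$, for a constant $B'\ge B$, and $\|\zeta_k^{\rm b}-\Pi\zeta_k\|=O(hA_k)$.

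For $k\le c_0h^{-2/3}$ and $c_0$ small, Proposition 4.1 gives $\|\Pi\zeta_k-\tilde\nu\|\le2\|\tilde\nu\|$. By induction, $\|\zeta_k^{\rm b}\|\le\delta/2$ throughout this range, and the same holds for $\eta_k$ and $\nu_k$.

Finally, replace $\nu_k$ by $\nu_k-\Pi\nu_k+\tilde\nu$. The block multipliers still have norm at most $\delta$. Slaves that miss the ring are unaffected. In the others, the mean of the two legal scores is unchanged and their difference becomes zero. Hence $m$ falls by exactly $\tilde f(\Pi\nu_k)$, so $f(\nu_k)\ge\tilde f(\Pi\nu_k)$. Proposition 4.2(a), applied to $\tilde f$, completes the proof. $\square$
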